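# Sharp Limits of Distancing Guidelines and Vaccine Subsidies in a Multi-Population Epidemic Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far policy can reduce infection in the epidemic mean field game of Liu, Yang, Larsen, Martinez and Dayanıklı. We assume that all groups are in contact and that the groups who ignore guidelines can sustain an outbreak on their own, as holds in their calibration. Let $c\le1$ scale the quadratic vaccination costs, let $\varepsilon$ be a small initial infected proportion, let $\eta\le1$ be the waning rate, and put $L=\log(e+c/\varepsilon)$. Suppose that the horizon $T$ is at least a large constant times $L$. Under every time-dependent guideline, at every Nash equilibrium, the area under the infection curve due to new cases has order
$$\sqrt{c\varepsilon}+c/L+c\eta^2T,$$
and the infection peak is at least of order $c/L^2$. Without waning, and as $\varepsilon/c\to0$, we prove two further results. Under each fixed positive constant guideline, the peak has order $c/L^{3/2}$, and the rescaled infection curve converges to the shear profile of the Blasius mixing layer. A guideline triggered by prevalence attains the lower bound $c/L^2$, and so beats each of these constant guidelines by an unbounded factor.

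## Introduction

A public health authority that cannot dictate behavior can still issue guidelines and make vaccination cheaper. Liu et al. [1] study both instruments in a mean field game whose groups differ in income and in their attitude to authority. They characterize the equilibrium, prove existence and uniqueness on short horizons, and simulate three constant guidelines and two vaccination cost regimes. In these experiments, guidelines reduce infection substantially, while cheaper vaccination has a modest effect. They leave the best achievable flattening of the infection curve to future work.

It is well known that voluntary vaccination limits itself, because demand falls with prevalence [2, 3]. Dynamic vaccination games with linear costs are analyzed in [4, 5], and jointly with socialization in [6], with emphasis on existence and on the threshold form of equilibria. The Stackelberg model of [7] gives necessary conditions for optimal policies on short horizons, with vaccination chosen by the authority. The closest quantitative results are those of Schnyder et al. [8], who derive scaling laws for the peak and final size in a one-group distancing game without vaccination. To our knowledge, no earlier work gives matching bounds for the game of [1] that hold across all guidelines and equilibria.

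We prove such bounds on horizons long enough to contain the outbreak. They show that guidelines change the total burden by at most a bounded factor, while the price of vaccination sets its order of magnitude. Guidelines matter more for the peak. For small seeds and lasting immunity, we compute the peak under positive constant guidelines to leading order, and we construct a guideline whose peak has the smallest possible order. None of the proofs requires uniqueness of the equilibrium.

## Model

### Population Structure

We use the model of [1] with any number $K$ of groups. Group $k$ has proportion $m^k>0$, with $\sum_km^k=1$, and is either *follower* or *indifferent*. The connection strengths satisfy $w(k,l)\in(0,1]$. For $y\in\mathbb R^K$ we write $|y|=\sum_km^k|y_k|$.

### Infection States, Controls and Transitions

The proportions of group $k$ in the states $\mathsf S,\mathsf I,\mathsf R$ are $S_k,I_k,R_k$. They start at $(1-\varepsilon,\varepsilon,0)$, where $0<\varepsilon\le1/2$. Thus $|I(t)|$ is the prevalence.

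An individual chooses a state-dependent socialization level $\alpha_t\in[0,1]$ and, while susceptible, a square-integrable vaccination level $\nu_t\ge0$. Infection occurs at rate $\alpha_tF_k(t)$, where
$$F_k=\beta^k\sum_l w(k,l)\,\bar\alpha^l(\mathsf I)\,m^lI_l$$
and $\bar\alpha^l(\mathsf I)$ is the socialization level of the infected in group $l$. Vaccination ($\mathsf S\to\mathsf R$) occurs at rate $\kappa^k\nu_t$ and recovery at rate $\gamma^k$. Immunity wanes at a common rate $\eta\in[0,1]$.

### Public Health Policies

A *guideline* is a family of continuous targets $\lambda^{k,e}_t\in[0,1]$, one for each follower group $k$ and state $e$. Indifferent groups have the fixed targets $(\lambda^{k,\mathsf S},\lambda^{k,\mathsf I},\lambda^{k,\mathsf R})=(1,\xi,1)$, with $\xi\in(0,1]$. The permissive, adaptive and strict guidelines of [1] are $(0.9,0.9,0.9)$, $(0.9,0.6,0.9)$ and $(0.6,0.6,0.6)$.

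A subsidy scales the vaccination costs to $c\,\bar c^k$, where the $\bar c^k>0$ are fixed and $c\in(0,1]$.

### Individual Objectives

An individual of group $k$ minimizes the expected integral over $[0,T]$ of the running cost
$$\big(c_\lambda^k(\lambda_t^{k,\mathsf S}-\alpha_t)^2+c\,\bar c^k\nu_t^2\big)\mathbf 1_{\mathsf S}+\big((\lambda_t^{k,\mathsf I}-\alpha_t)^2+c_{\mathsf I}^k\big)\mathbf 1_{\mathsf I}+(\lambda_t^{k,\mathsf R}-\alpha_t)^2\mathbf 1_{\mathsf R}.$$
The parameters $\beta^k,\gamma^k,\kappa^k,c^k_\lambda,c^k_{\mathsf I}$ are positive and fixed.

### Equilibrium Notion

At a Nash equilibrium, each group's controls are optimal given $F$, and $F$ is generated by those controls.

## Results and Discussion

### Equilibrium Characterization

Let $u^k(e)$ be the value functions, and put
$$d_k=u^k(\mathsf I)-u^k(\mathsf S),\quad v_k=u^k(\mathsf S)-u^k(\mathsf R),\quad \theta_k=\frac{(\kappa^k)^2}{2c\,\bar c^k},$$
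$$H_k=\min_{a\in[0,1]}\big\{c^k_\lambda(\lambda_t^{k,\mathsf S}-a)^2+aF_kd_k\big\}.$$
By dynamic programming, susceptible individuals use the unique minimizer $\alpha_k$ and are vaccinated at rate $r_k=\theta_k\max(v_k,0)$. The others meet their targets, so $\bar\alpha^l(\mathsf I)=\lambda_t^{l,\mathsf I}$. As in [1], the equilibria are the solutions of
$$
\begin{aligned}
\dot S_k&=-(\alpha_kF_k+r_k)S_k+\eta R_k, & -\dot u^k(\mathsf S)&=H_k-\tfrac12r_kv_k,\\
\dot I_k&=\alpha_kF_kS_k-\gamma^kI_k, & -\dot u^k(\mathsf I)&=c^k_{\mathsf I}-\gamma^k(d_k+v_k),\\
\dot R_k&=\gamma^kI_k+r_kS_k-\eta R_k, & -\dot u^k(\mathsf R)&=\eta v_k,
\end{aligned}\tag{1}
$$
with $u_T=0$. We measure outcomes by the *burden* and the *peak*,
$$B=\sum_km^k\int_0^T\big(I_k(t)-\varepsilon e^{-\gamma^kt}\big)\,dt,\qquad \Pi=\max_{t\le T}|I(t)|.$$
The subtracted term accounts for the initial cases, which no policy affects.

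Throughout, we assume that the indifferent groups can sustain an outbreak on their own (Assumption A.1). The results below also require that $\varepsilon$ is small and that $T$ is at least a large constant times $L=\log(e+c/\varepsilon)$. Precise statements and proofs are in the Supporting Information.

### Effects of Vaccination Costs

For every guideline and every equilibrium, Theorem B.1 gives
$$B\asymp\sqrt{c\varepsilon}+\frac cL+c\eta^2T,\qquad \Pi\gtrsim\varepsilon+\frac c{L^2}+c\eta^2.$$
The implied constants do not depend on $c,\varepsilon,\eta,T$ or the guideline. Even a complete lockdown of the followers therefore gains only a bounded factor in $B$. Without waning, a subsidy lowers $B$ almost in proportion to $c$ until $c$ reaches $\varepsilon$. Below that price, $B$ falls only like $\sqrt c$.

Each term has an intuitive meaning. The first counts people who are infected before they can vaccinate. The second is the cost of reaching a fixed coverage during the time, of order $L$, that the outbreak needs to grow. The third is the cost of maintaining that coverage. Individuals accept these costs only when they face a comparable risk.

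### Effects of Social Distancing Guidelines

Let $\eta=0$ and $\varepsilon/c\to0$. Under a fixed positive constant guideline, Theorem C.1 gives, uniformly in time,
$$I_k(t)=\frac c{L^{3/2}}\left[\frac{bz_k}{\tau}\,f''\Big(\frac{b(t_*-t)}{\sqrt L}\Big)+o(1)\right],\qquad t_*\sim\tau L.$$
The constants $z_k,\tau,b$ are determined by a system of $K$ algebraic equations. The function $f$ is the same for all parameters and all groups, and it solves
$$f'''+ff''=0,\qquad f'(-\infty)=0,\quad f'(0)=\tfrac12,\quad f'(+\infty)=1.\tag{2}$$
This is the Blasius equation for the mixing layer between a stream and a fluid at rest [9, 10]. In the limit, the population reaches the herd immunity threshold through vaccination alone.

These guidelines miss the lower bound on the peak by a factor of order $\sqrt L$. Theorem D.1 closes the gap. The authority uses the permissive guideline while prevalence is below a threshold of order $c/L^2$, and moves to the adaptive guideline above it. Every resulting equilibrium has $\Pi\asymp c/L^2$. This rule is never stricter than the adaptive or the strict guideline, yet its peak is smaller than theirs by an unbounded factor.

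### Discussion

The ranking of instruments observed in [1] depends on the range of prices considered. A modest subsidy can do less than a guideline, but a sufficiently deep subsidy lowers the burden by more than any guideline can. The unbounded gain that we obtain from guidelines concerns the peak, and it comes from their timing.

The idea of letting prevalence rise and then holding it at a cap comes from optimal epidemic control [11, 12]. There the plateau ends through infection, whereas here it is ended by voluntary vaccination, which itself responds to the rule. Our proofs also borrow Crocco's change of variables from boundary layer theory (see [13]) and the logarithmic contraction argument of Thompson [14].

The results have limitations. The proofs use the quadratic, undiscounted vaccination cost of [1] and its uncapped control $\nu\ge0$. We do not estimate the constants in Theorem B.1. The baseline simulations of [1] have $L\approx4.6$, and our asymptotic statements do not contradict them. We prove that the peak bound is sharp only for $\eta=0$, and its sharpness under waning remains open.

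## References

1. H. Liu, J. Yang, S. L. Larsen, P. P. Martinez, G. Dayanıklı. Incorporating authority perception, economic status, and behavioral response in infectious disease control. arXiv:2512.23188, 2025.
2. P.-Y. Geoffard, T. Philipson. Disease eradication: private versus public vaccination. *Amer. Econ. Rev.* 87, 1997.
3. C. T. Bauch, D. J. D. Earn. Vaccination and the theory of games. *PNAS* 101, 2004.
4. L. Laguzet, G. Turinici. Individual vaccination as Nash equilibrium in an SIR model with application to the 2009–2010 influenza A (H1N1) epidemic in France. *Bull. Math. Biol.* 77, 2015.
5. J. Doncel, N. Gast, B. Gaujal. A mean field game analysis of SIR dynamics with vaccination. *Probab. Engrg. Inform. Sci.* 36, 2022.
6. H. Liu, G. Dayanıklı. Modeling epidemic spread with strategic vaccination and socialization: a mean field game analysis. arXiv:2604.22946, 2026.
7. H. Liu, G. Dayanıklı. Epidemic control using Stackelberg mean field game with budget constraint. arXiv:2609.19641, 2026.
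8. S. K. Schnyder, J. J. Molina, R. Yamamoto, M. S. Turner. Nash epidemics. arXiv:2407.04366, 2024.
9. D. R. Chapman. Laminar mixing of a compressible fluid. NACA Report 958, 1950.
10. R. C. Lock. The velocity distribution in the laminar boundary layer between parallel streams. *Quart. J. Mech. Appl. Math.* 4, 1951.
11. D. H. Morris, F. W. Rossine, J. B. Plotkin, S. A. Levin. Optimal, near-optimal, and robust epidemic control. *Commun. Phys.* 4, 2021.
12. L. Miclo, D. Spiro, J. Weibull. Optimal epidemic suppression under an ICU constraint: an analytical solution. *J. Math. Econ.* 101, 2022.
13. A. Callegari, A. Nachman. Some singular, nonlinear differential equations arising in boundary layer theory. *J. Math. Anal. Appl.* 64, 1978.
14. A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.* 14, 1963.

# Supporting Information

## A. Notation and Preliminary Estimates

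The letters $C$ and $\delta$ denote positive constants that may change from line to line. They depend only on the fixed parameters and, in Sections C and D, on the constant guidelines considered there. They never depend on $c,\varepsilon,\eta,T$ or the equilibrium. Put
$$\sigma=\varepsilon/c,\qquad J=I/c,\qquad J_k^{\rm new}=J_k-\sigma e^{-\gamma^kt}\ge0,\qquad n=B/c=\int_0^T|J^{\rm new}|.$$
Note that $L\ge1$ and $\sigma\ge e^{-L}$. If $\sigma\le1$, then $\sqrt\sigma\le C/L$.

We use the following standard facts from Perron–Frobenius theory. A matrix with positive off-diagonal entries has a simple real eigenvalue that exceeds the real parts of all the others. This *Perron eigenvalue* has positive left and right eigenvectors, and no other eigenvalue has a positive eigenvector. It and its normalized eigenvectors depend smoothly on the entries. It has a positive derivative in each entry, and it is at least the Perron eigenvalue of any principal submatrix.

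**Assumption A.1.** The matrix $\big(\beta^kw(k,l)\xi m^l-\gamma^k\mathbf 1_{k=l}\big)$, indexed by the nonempty set of indifferent groups, has Perron eigenvalue $\Lambda_0>0$.

In the calibration of [1], $w\ge0.95$ among the indifferent groups. Comparison with a rank-one transmission matrix gives
$$\Lambda_0\ge0.95\cdot0.97\,(0.4\cdot0.175+0.35\cdot0.166+0.3\cdot0.175)-0.143>0.02.$$

**Lemma A.2.** *System (1) has a solution for every $T$. This remains true if the guideline is a continuous function of $(t,I(t))$. Every solution satisfies $d_k,v_k\ge0$, $d_k+v_k\le c^k_{\mathsf I}/\gamma^k$, and*
$$\lambda_t^{k,\mathsf S}-C|I|\le\alpha_k\le\lambda_t^{k,\mathsf S},\qquad \alpha_kF_kd_k\le H_k\le\lambda_t^{k,\mathsf S}F_kd_k,\tag{3}$$
$$-\dot r_k=\theta_kH_k-\tfrac12r_k^2-\eta r_k,\qquad r_k(T)=0,\qquad 0\le\theta_kH_k\le C_0|J|,\tag{4}$$
*for a constant $C_0$.*

*Proof.* Fix a continuous $F\ge0$ and drop the index $k$. The definition of $H$ gives $H=\vartheta d$ for some $\vartheta(t)\in[0,F(t)]$, whatever the sign of $d$. Put $y=c_{\mathsf I}-\gamma(d+v)$. In reversed time,
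$$d'=-\vartheta d+\tfrac12rv+y,\qquad v'=\vartheta d-(\tfrac12r+\eta)v,\qquad y'=\gamma\eta v-\gamma y,$$
starting from $(0,0,c_{\mathsf I})$. The off-diagonal coefficients are nonnegative, so $d,v,y\ge0$. In particular, the backward equations are solvable on all of $[0,T]$.

Now $\alpha=\max\{0,\lambda^{\mathsf S}-Fd/(2c_\lambda)\}$. This and the trial value $a=\lambda^{\mathsf S}$ give (3). The equation for $v$ gives (4).

For existence, take $I\in C([0,T];[0,1]^K)$ and compute the guideline and $F$. Solve the backward equations, and then the forward equations with this $F$. The resulting map $I\mapsto\tilde I$ is continuous, and its values are uniformly Lipschitz paths in $[0,1]^K$. Schauder's theorem gives a fixed point. ∎

**Lemma A.3.** *Let $\gamma_0=\min_k\gamma^k$. Every equilibrium has the following properties.*

1. *$|J(t)|\le\sigma e^{C_1t}$ for a constant $C_1>0$. Also $|J(t)|\le\sigma+C\int_0^t|J|$ and $\int_0^T|J|\le n+C\sigma$.*
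2. *$r_k(t)\le C\int_t^T|J|$ and $1-S_k(t)\le\varepsilon+\int_0^t(C|J|+r_k)$.*
3. *If $t'\le T$ and $|J|\le P$ on $[0,t']$, then $r_k(t)\le C\sqrt P+2/(t'-t)$ for $t<t'$.*
4. *There is a function $\tilde r\ge0$ such that*
$$r_k\le C\sqrt\sigma\,e^{-\gamma_0t/2}+\tilde r,\qquad \int_0^T(\tilde r^2+\eta\tilde r)\le Cn,\qquad \tilde r(0)\le C\big(\sqrt\sigma+\sqrt{n/L}\big).$$

*Proof.* Part 1 follows from $|\dot J|\le C|J|$ and the definition of $n$. Part 2 follows by integrating (4) and the equation for $S_k$. For part 3, the function $\sqrt{2C_0P}+2/(t'-t)$ is a supersolution of the backward equation (4), and it is infinite at $t'$.

For part 4, define $\tilde r\ge0$ by
$$-\dot{\tilde r}=C_0|J^{\rm new}|-\tfrac12\tilde r^2-\eta\tilde r,\qquad\tilde r(T)=0.$$
Since $|J|\le\sigma e^{-\gamma_0t}+|J^{\rm new}|$, the sum $\sqrt{2C_0\sigma}\,e^{-\gamma_0t/2}+\tilde r$ is a supersolution of (4). This proves the first inequality. Integrating the equation for $\tilde r$ proves the second.

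For the third, suppose first that $\sigma>1$, so that $L\le2$. Comparison with a constant gives $\tilde r(0)^2\le2C_0\max|J|\le C(n+\sigma)$, as required.

If $\sigma\le1$, extend $\tilde r$ by zero after $T$. For $t\le L/(2C_1)$, part 1 gives
$$\tilde r(0)\le\tilde r(t)+C\sigma e^{L/2}\le\tilde r(t)+C\sqrt\sigma.$$
Average over these $t$, and apply the Cauchy–Schwarz inequality with $\int\tilde r^2\le Cn$. ∎

**Lemma A.4.** *Under Assumption A.1, there are constants $A_0\ge2$ and $\delta_0>0$ such that*
$$\log|J(t)|+C\int_0^t|\mathbf 1-S|\ge\tfrac12\Lambda_0t\qquad(A_0L\le t\le T).\tag{5}$$
*In particular, if $T\ge A_0L$ and $|J(A_0L)|\le1$, then $\max_{t\le A_0L}|\mathbf 1-S(t)|\ge\delta_0$.*

*Proof.* Let $\psi^0$ be a positive left eigenvector of the matrix in Assumption A.1. Put $V=\sum\psi^0_kJ_k$, with the sum taken over the indifferent groups. For these groups, (3) and $I\le\mathbf 1-S$ give $\alpha_kS_k\ge1-C|\mathbf 1-S|$. Discarding the infections caused by followers, we obtain
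$$\dot V\ge(\Lambda_0-C|\mathbf 1-S|)V.$$
Since $V(0)\ge\delta e^{-L}$ and $V\le C|J|$, the left side of (5) is at least $\Lambda_0t-CL$. Both claims follow. ∎

## B. Bounds Under Arbitrary Guidelines

**Theorem B.1.** *For every $T$, every guideline and every equilibrium,*
$$B\le C\big(\sqrt{c\varepsilon}+c/L+c\eta^2T\big).$$
*Under Assumption A.1, there are constants $A,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $T\ge AL$, then also*
$$B\ge\delta\big(\sqrt{c\varepsilon}+c/L+c\eta^2T\big),\qquad \Pi\ge\delta\big(\varepsilon+c/L^2+c\eta^2\big),$$
*and*
$$\max_{t\le AL}|J(t)|\ge\delta/L^2.\tag{6}$$
*None of the constants depends on the guideline.*

*Proof.* **Step 1 (Upper bound).** The expected cost of group $k$ includes its treatment cost, so
$$c_{\mathsf I}^k\int_0^TI_k\le(1-\varepsilon)u^k_0(\mathsf S)+\varepsilon u^k_0(\mathsf I).$$
By (1) and Lemma A.2, $0\le u^k_t(\mathsf R)\le u^k_0(\mathsf R)\le u^k_0(\mathsf S)$. Hence
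$$u_0^k(\mathsf I)=\int_0^Te^{-\gamma^kt}\big(c^k_{\mathsf I}+\gamma^ku^k_t(\mathsf R)\big)dt\le c^k_{\mathsf I}\int_0^Te^{-\gamma^kt}dt+u^k_0(\mathsf S).$$
Combining the two inequalities gives
$$c^k_{\mathsf I}\,c\int_0^TJ^{\rm new}_k\le u^k_0(\mathsf S)=\theta_k^{-1}\Big(r_k(0)+\eta\int_0^Tr_k\Big).$$
Since $\theta_k^{-1}\le Cc$, Lemma A.3(4) and the Cauchy–Schwarz inequality yield
$$n\le C\big(\sqrt\sigma+\sqrt{n/L}+\sqrt{n\eta^2T}\big).$$
Young's inequality gives $n\le C(\sqrt\sigma+1/L+\eta^2T)$, which is the upper bound.

**Step 2 (Early infections).** From now on, let $\varepsilon_0\le\delta_0/2$ be small. Fix $A>A_0$ with $2A_0/(A-A_0)\le\delta_0/4$.

On $[0,2]$ we have $|J|\le C\sigma$. Lemma A.3(3) therefore gives $r_k\le C(1+\sqrt\sigma)$ on $[0,1]$. Let $k$ be an indifferent group, and put $\ell=\min(1,\sigma^{-1/2})$. On $[0,\ell]$ we then have $S_k\ge\delta$, $\alpha_k\ge1/2$ and $F_k\ge\delta\varepsilon$. Hence $J_k^{\rm new}\ge\delta\sigma\ell$ on $[1,2]$, and
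$$n\ge\delta\min(\sigma,\sqrt\sigma).\tag{7}$$

**Step 3 (The first wave).** If $|J(A_0L)|>1$, then $n+\sigma\ge\delta$ by Lemma A.3(1). Otherwise, Lemmas A.4 and A.3(1, 2) give $\delta_0\le\varepsilon+CL(n+\sigma)$. In both cases $n+\sigma\ge\delta/L$.

If $\sigma\le1$, this and (7) give $n\ge\delta/L$, and we also have $\sqrt\sigma\le C/L$. If $\sigma>1$, then (7) gives $n\ge\delta\sqrt\sigma\ge\delta/L$. Thus in all cases
$$n\ge\delta(\sqrt\sigma+1/L).\tag{8}$$

**Step 4 (Waning).** Let $\eta>0$ and put $N=n+\sqrt\sigma$. Since $\varepsilon\le\sqrt\sigma$, we have $\int_0^T|I|\le cn+C\varepsilon\le CN$. Lemma A.3(4) gives $\int_0^Tr_k\le CN/\eta$. The equation for $R_k$ gives $\eta\int_0^TR_k\le\int_0^T(\gamma^kI_k+r_k)$. Therefore
$$\int_0^T|\mathbf 1-S|\le CN/\eta^2.$$
Moreover, $\log|J(T)|\le\log(1+Cn)+\log(1+C\sigma)\le CN$. Inequality (5) at $t=T$ now yields $N\ge\delta\eta^2T$. By (8), $N\le Cn$, so the lower bound on $B$ follows.

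**Step 5 (The peak).** Let $P=\max_{t\le AL}|J(t)|$. If $P>1$, then (6) holds. Otherwise, Lemmas A.4 and A.3(2, 3) give
$$\delta_0\le\varepsilon+CL\sqrt P+\frac{2A_0}{A-A_0}\le\tfrac34\delta_0+CL\sqrt P.$$
This proves (6). Together with $\Pi\ge\varepsilon$ and $\Pi\ge B/T$, it gives the bound on $\Pi$. ∎

When $\eta=0$ and $\sigma\le1$, the upper bound and Lemma A.3 give, for every guideline,
$$\int_0^T|J|+\max_t|J(t)|+\max_{k,t}r_k(t)\le C/L.\tag{9}$$

## C. The Infection Curve Under Constant Guidelines

Fix a constant guideline $\lambda$ with positive targets, and set $M_{kl}=\beta^k\lambda^{k,\mathsf S}w(k,l)\lambda^{l,\mathsf I}m^l$. For $y\in(0,1]^K$, let $\Lambda_\lambda(y)$ be the Perron eigenvalue of
$$G_\lambda(y)=\operatorname{diag}(y)M-\operatorname{diag}(\gamma^k).$$
Write $\rho(x)=\Lambda_\lambda(x^2)$, with the square taken componentwise. Assumption A.1 implies $\rho(\mathbf 1)>0$.

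**Theorem C.1.** *Suppose that Assumption A.1 holds and $\eta=0$. With $a_k=(\kappa^k)^2c^k_{\mathsf I}/(4\bar c^k\gamma^k)$, the system*
$$\gamma^kz_k=\frac{(Mz)_k}{\big(1+a_k(Mz)_k\big)^2},\qquad k=1,\dots,K,\tag{10}$$
*has exactly one positive solution. Define $x^*$ and $\tau,b>0$ by*
$$x^*_k=\frac1{1+a_k(Mz)_k},\qquad\frac1\tau=\int_0^1\rho\big(\mathbf 1-s(\mathbf 1-x^*)\big)ds,\qquad b^2=\frac{\nabla\rho(x^*)\cdot(\mathbf 1-x^*)}\tau.$$
*Then $\rho(x^*)=0$. Along any sequence of equilibria with $\varepsilon/c\to0$ and $T\ge(A+1)L$,*
$$\frac Lc\int_0^TI_k\to\frac{z_k}\tau,\qquad S_k(T)\to(x_k^*)^2,$$
*and there are times $t_*$ with $t_*/L\to\tau$ such that*
$$\sup_{t\le T}\left|\frac{L^{3/2}}cI_k(t)-\frac{bz_k}\tau f''\Big(\frac{b(t_*-t)}{\sqrt L}\Big)\right|\to0.\tag{11}$$
*Here $f$ is a solution of (2) with $f''>0$, and it does not depend on any parameter.*

**Remark C.2 (One group).** For $K=1$ and $\mathcal R=M/\gamma>1$, the constants are
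$$z=\frac{\sqrt{\mathcal R}-1}{a\gamma\mathcal R},\qquad\frac1\tau=\frac\gamma3(\sqrt{\mathcal R}-1)(\sqrt{\mathcal R}+2),\qquad b^2=\frac{2\gamma(\sqrt{\mathcal R}-1)}\tau.$$

*Proof of Theorem C.1.* Such sequences of equilibria exist by Lemma A.2. We pass to subsequences freely, because all the limits will be identified uniquely. Until Step 3, the symbols $\tau$ and $x^*$ denote subsequential limits.

**Step 0 (Change of variables).** Put $x_k(t)=\exp(-\frac12\int_0^tr_k)$. Then
$$S_k=(1-\varepsilon)\,x_k^2\exp\Big(-\int_0^t\alpha_kF_k\Big),\qquad d_k=\frac{c^k_{\mathsf I}}{\gamma^k}\big(1-e^{-\gamma^k(T-t)}\big)-\frac{r_k}{\theta_k}.$$
Equation (4) becomes $\ddot x_k=\frac12\theta_kH_kx_k$. Using (3) and (9), we can write
$$\dot J_k=\omega_kx_k^2(MJ)_k-\gamma^kJ_k,\qquad\ddot x_k=\chi_ka_kx_k(MJ)_k.\tag{12}$$
Here $1-C/L\le\omega_k\le1$ and $0\le\chi_k\le1$, and $\chi_k\to1$ uniformly on $[0,T-L/2]$.

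Each $x_k$ is convex and nonincreasing, with $|\dot x|\le C/L$. By (9), on $[0,(A+1)L]$ the vector $x$ stays in a fixed compact subset of $(0,1]^K$. Let $\psi(x)$ be the normalized left Perron vector of $G_\lambda(x^2)$, and put $Y=\psi(x)\cdot J$. On this interval,
$$Y\asymp|J|,\qquad\dot Y=\big(\rho(x)+O(1/L)\big)Y.\tag{13}$$

Suppose that $t\le(A+1)L$ and $\rho(x(t))<0$. At all later times, $\dot J\le G_\lambda(x(t)^2)J$ componentwise. Multiplying by $\psi(x(t))$ and then using Lemma A.3(2), we get
$$|J(t')|\le C|J(t)|\,e^{\rho(x(t))(t'-t)}\quad(t'\ge t),\qquad\int_t^Tr_k\le\frac{C|J(t)|}{\rho(x(t))^2}.\tag{14}$$

**Step 1 (The time scale $L$).** By the Arzelà–Ascoli theorem, we may assume that $x(Ls)\to X(s)$ uniformly on $[0,A+1]$. By (13),
$$L^{-1}\log Y(Ls)\to\Phi(s):=-1+\int_0^s\rho(X)$$
uniformly. By (9), $\Phi\le0$. By (6), $\Phi$ has a first zero $\tau\in(0,A]$.

If $\rho(X(s))<0$, then (14) and (9) show that $X$ is constant on $[s,A+1]$. The continuous function $\rho(X)$ starts positive, so it cannot become negative: it would freeze on reaching half of that negative value. Hence $\Phi$ is nondecreasing, and $\Phi=0$ on $[\tau,A+1]$.

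It follows that $\rho(X)=0$ on this interval. Since $X$ is nonincreasing and $\rho$ is strictly increasing in each coordinate, $X$ equals a constant $x^*$ there. Convexity gives
$$L\dot x(Ls)\to0\quad\text{uniformly for }s\in[s_1,A+1],\text{ for each }s_1>\tau.\tag{15}$$

For $s_1<\tau$, the function $J$ is exponentially small in $L$ on $[0,s_1L]$. By (12), so is $\ddot x$. Therefore $X$ is affine on $[0,\tau]$, and
$$-L\dot x(0)\to(\mathbf 1-x^*)/\tau.\tag{16}$$
The equation $\Phi(\tau)=0$ is now the stated formula for $\tau$.

**Step 2 (Alignment of the groups).** By (9), we can choose $t_1\in[(A+\frac14)L,(A+\frac12)L]$ with $|J(t_1)|\le C/L^2$. Let $\|\cdot\|_p$, for $p\in\{1,\infty\}$, denote the usual norms on $[0,t_1]$. By (6) and Lemma A.3(1), $\|J\|_p\ge\delta/L^2$.

Call a function *negligible* if its norm is $o(\|J\|_p)$ for both values of $p$. The product $|x-x^*|\,|J|$ is negligible. Indeed, for any $s_1<\tau$, it is exponentially small before $s_1L$, while $|x-x^*|\le C(\tau-s_1)+o(1)$ afterwards.

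Let $G_*=G_\lambda((x^*)^2)$. By (12), $\dot J-G_*J$ is negligible. The Perron eigenvalue of $G_*$ is zero. Let $\phi>0$ satisfy $G_*\phi=0$ and $\psi(x^*)\cdot\phi=1$. On the invariant subspace $\{y:\psi(x^*)\cdot y=0\}$, the semigroup $e^{tG_*}$ decays exponentially.

Since $|J(0)|=\sigma$ is exponentially small, variation of constants shows that $J-(\psi(x^*)\cdot J)\phi$ is negligible. As $\psi$ is Lipschitz,
$$J-Y\phi\ \text{ is negligible.}\tag{17}$$

**Step 3 (The size of the wave).** Put
$$\mu=\int_0^{t_1}Y,\qquad h(t)=\frac1\mu\int_t^{t_1}Y.$$
By (9), we may assume that $L\mu\to\mu_0<\infty$. Integrate the second equation of (12) over $[t,t_1]$ and use (15) and (17). Uniformly on $[0,t_1]$, this gives
$$-L\dot x_k(t)=a_kx^*_k(M\phi)_k\,\mu_0\,h(t)+o(1).$$
Set $z=\tau\mu_0\phi$. Comparing with (16) at $t=0$, we obtain $1-x^*_k=a_kx^*_k(Mz)_k$. Consequently
$$-L\dot x(t)=h(t)(\mathbf 1-x^*)/\tau+o(1).\tag{18}$$
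Since $\rho(\mathbf 1)>0=\rho(x^*)$, we have $x^*\ne\mathbf 1$. Hence $\mu_0>0$ and $z>0$. The equation $G_*z=0$ is exactly (10).

To prove uniqueness, suppose that $z'\neq z$ is another positive solution. Put $\Theta=\max_k|\log(z_k/z'_k)|>0$. Then $|\log((Mz)_k/(Mz')_k)|\le\Theta$ for every $k$. The derivative of $\log\big(y/(1+a_ky)^2\big)$ with respect to $\log y$ is $(1-a_ky)/(1+a_ky)\in(-1,1)$. So (10) gives $|\log(z_k/z'_k)|<\Theta$ for every $k$, a contradiction. Thus $z$, $x^*$ and $\tau$ are those of the statement.

**Step 4 (The time scale $\sqrt L$).** We now use $h\in[0,1]$ as the independent variable. Define functions $g$ and $\tilde g$ on $[0,1]$ by
$$g(h(t))=\sqrt L\,Y(t)/\mu,\qquad\tilde g'(h(t))=-\sqrt L\,\rho(x(t)),\qquad\tilde g(0)=0.$$
Then $\dot h=-g(h)/\sqrt L$, and (13) gives $g'=\tilde g'+O(L^{-1/2})$. Both $g(0)$ and $g(1)$ are $O(L^{-1/2})$. Hence
$$\iota:=\max|g-\tilde g|+g(1)\to0.$$
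Differentiating $\tilde g'$ gives
$$g\,\tilde g''=L\,\nabla\rho(x)\cdot\dot x\in[-C,0].\tag{19}$$
If $h(t)$ stays away from $1$, then $t\ge(\tau-o(1))L$ by Step 1, so $x(t)\to x^*$. By (18), $g\tilde g''\to-b^2h$ locally uniformly on $(0,1)$.

The function $E(h)=\sqrt{h(1-h)}$ satisfies $EE''\le-1$. Let $D>0$, and suppose that $\tilde g-DE-\iota$ has a positive maximum. The maximum is attained at an interior point. There $g>DE$ and $\tilde g''\le DE''$, so $g\tilde g''<-D^2$. This contradicts (19) if $D$ is a large constant. Therefore
$$-\iota\le\tilde g\le DE+\iota.$$

The functions $\tilde g$ are concave. Along a subsequence, $\tilde g$ and $g$ thus converge uniformly to a continuous concave function that vanishes at $0$ and $1$. This limit is not identically zero. Otherwise $\tilde g''\to-\infty$ uniformly on $[\frac14,\frac34]$, which is incompatible with the bounds on $\tilde g$. The limit is therefore positive on $(0,1)$, and it equals $b\,g_*$, where
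$$g_*g_*''=-h,\qquad g_*>0\text{ on }(0,1),\qquad g_*(0)=g_*(1)=0.\tag{20}$$
Problem (20) has at most one continuous solution. At a positive maximum of the difference $g_1-g_2$ of two solutions, we would have $(g_1-g_2)''=h(1/g_2-1/g_1)>0$.

**Step 5 (The profile).** Let $h_*$ solve $h_*'=g_*(h_*)$ with $h_*(0)=\frac12$, and put $f=-g_*'(h_*)$. By (20),
$$f'=h_*,\qquad f''=g_*(h_*),\qquad f'''=-ff''.$$
Since $|f'|\le1$, the function $f''(\zeta)=f''(0)\exp(-\int_0^\zeta f)$ cannot tend to zero at a finite $\zeta$. So $h_*$ is defined on $\mathbb R$ and increases from $0$ to $1$. Thus $f$ solves (2).

Define $t_*$ by $h(t_*)=\frac12$. Step 1, (15) and (18) give $t_*/L\to\tau$. Put $\zeta(t)=b(t_*-t)/\sqrt L$. Then
$$\zeta(t)=\int_{1/2}^{h(t)}\frac{b\,dy}{g(y)},\qquad h_*^{-1}(h)=\int_{1/2}^{h}\frac{dy}{g_*(y)}.$$
The first integrand converges to the second locally uniformly on $(0,1)$. By monotonicity, $h(t)-h_*(\zeta(t))\to0$ uniformly on $[0,t_1]$. Hence
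$$L^{3/2}Y(t)=L\mu\,g(h(t))=\mu_0\,b\,f''(\zeta(t))+o(1).$$
Together with (17), this proves (11) on $[0,t_1]$.

**Step 6 (After the wave).** Concavity gives $\tilde g'(0)\ge2\tilde g(\frac12)\ge\delta$. This means that $\rho(x(t_1))\le-\delta/\sqrt L$. By (14),
$$\max_{t\ge t_1}|J(t)|=O(L^{-2}),\qquad\int_{t_1}^T|J|=O(L^{-3/2}),\qquad\int_{t_1}^Tr_k=O(L^{-1}).$$
Since $\zeta(t_1)\to-\infty$ and $f''(-\infty)=0$, the first estimate extends (11) to $[0,T]$. The second, with (17), gives $L\int_0^TJ\to\mu_0\phi=z/\tau$. The third gives $x(T)\to x^*$, and hence $S_k(T)\to(x^*_k)^2$. ∎

## D. A Guideline That Attains the Lower Bound on the Peak

Fix two positive constant guidelines $\lambda^+\ge\lambda^-$ that differ in the susceptible or infected target of some follower group. The permissive and adaptive guidelines of [1] form such a pair. For $q>0$, the *triggered guideline* is
$$\lambda_t=\lambda^+\ \text{ if }|I(t)|\le qc/L^2,\qquad\lambda_t=\lambda^-\ \text{ if }|I(t)|\ge2qc/L^2,$$
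with linear interpolation in between.

No single individual affects prevalence, so an equilibrium under this rule is a solution of (1) with this $\lambda_t$. One exists by Lemma A.2. It is also an equilibrium for the realized continuous path $t\mapsto\lambda_t$, so Theorem B.1 applies to it.

**Theorem D.1.** *Suppose that Assumption A.1 holds and $\eta=0$. There are constants $q,A',\varepsilon_1>0$ such that, if $\varepsilon\le\min(c,\varepsilon_1)$ and $T\ge A'L$, every equilibrium under the triggered guideline satisfies*
$$\delta c/L^2\le\Pi\le Cc/L^2.$$

*Proof.* Take $\varepsilon_1\le\varepsilon_0$ and $A'\ge A$. The lower bound then follows from Theorem B.1. Estimates (6) and (9) hold uniformly over guidelines, so the constants in Steps 0–2 do not depend on $q$.

**Step 0 (Comparison).** Write $G_\pm,\Lambda_\pm,M^\pm$ for the objects of Section C that belong to $\lambda^\pm$. If $\Lambda_\pm(y)\ge0$, the left Perron vector of $G_\pm(y)$ satisfies
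$$(\gamma^l+\Lambda_\pm(y))\,\psi_l=\sum_k\psi_ky_kM^\pm_{kl}.$$
The entries of $M^\pm$ are positive, so the ratios $\psi_l/\psi_{l'}$ are bounded uniformly in such $y$. After normalization, $\psi\cdot J\asymp|J|$.

The vector $S$ is nonincreasing. By (3), the following inequalities hold componentwise:
$$
\begin{aligned}
\dot J&\ge G_-(S)J-C|J|^2\mathbf 1&&\text{at all times},\\
\dot J&\ge G_+(S)J-C|J|^2\mathbf 1&&\text{when }|J|\le q/L^2,\\
\dot J&\le G_-(S)J&&\text{when }|J|\ge2q/L^2.
\end{aligned}\tag{21}
$$

**Step 1 (Vaccination makes $\lambda^-$ sufficient).** For small $\varepsilon_1$ we have $\Lambda_-(S(0))>0$. Let $t_0$ be the last time in $[0,T]$ with $\Lambda_-(S(t_0))\ge0$. Let $\psi^-$ be the left Perron vector of $G_-(S(t_0))$.

On $[0,t_0]$, the first line of (21) gives $\frac d{dt}\log(\psi^-\cdot J)\ge-C|J|$. By (9), it follows that $|J(t)|\ge\delta|J(t')|$ whenever $t'\le t\le t_0$. If $t_0>AL$, then (6) gives $|J|\ge\delta/L^2$ on $[AL,t_0]$. Since $\int_0^T|J|\le C/L$, we conclude that $t_0\le CL$.

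Choose $A'$ so that $t_0\le(A'-1)L$. Then $t_0<T$, and hence $\Lambda_-(S(t_0))=0$.

**Step 2 (Prevalence is still below the trigger).** By (9), on $[0,A'L]$ the vector $S$ stays in a fixed compact box in $(0,1]^K$, and $|\dot S|\le C/L$. On this box, $\Lambda_+-\Lambda_-\ge\delta$ and $\Lambda_+$ is Lipschitz. So there is a constant $\delta_1\in(0,1]$ such that $\Lambda_+(S(t_2))\ge0$ at $t_2=t_0+\delta_1L$.

Let $\psi^+$ be the left Perron vector of $G_+(S(t_2))$. By (21), $\frac d{dt}\log(\psi^+\cdot J)\ge-C|J|$ at all times $t\le t_2$ at which $|J|\le q/L^2$. It follows that
$$|J(t)|\ge\delta\min\{|J(t')|,\,q/L^2\}\qquad(t'\le t\le t_2).$$
To see this, integrate from the last time in $[t',t]$ at which $|J|\ge q/L^2$, or from $t'$ if there is no such time.

Now integrate over $t\in[t_0,t_2]$ and use (9). For a constant $C_2$ independent of $q$, this gives
$$\min\Big\{\max_{t'\le t_0}|J(t')|,\ q/L^2\Big\}\le C_2/L^2.$$
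Take $q=2C_2$. Then $|J|\le C_2/L^2$ on $[0,t_0]$.

**Step 3 (The trigger holds prevalence down).** For $t\ge t_0$ we have $S(t)\le S(t_0)$. By the last line of (21), $\psi^-\cdot J$ is nonincreasing whenever $|J|\ge2q/L^2$. Since $\psi^-\cdot J\asymp|J|$ and $|J(t_0)|<2q/L^2$, we obtain $|J|\le Cq/L^2$ on $[t_0,T]$. Multiplying by $c$ completes the proof. ∎
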